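# Symmetric weight design for distributed averaging is as hard as semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao and Boyd showed that the fastest symmetric weights for distributed averaging can be found by solving a semidefinite program. We prove a converse. There are absolute constants $D$ and $\rho$ such that deciding whether an unweighted graph of maximum degree at most $D$ has symmetric weights with convergence factor at most $\rho$ is polynomial-time equivalent to exact semidefinite feasibility. The weights are allowed to be negative.

For approximate solutions, the reduction has linear size. A linear matrix inequality with $s$ bits of data and variables in a box can be solved to accuracy $\varepsilon$ by optimizing the weights, to accuracy $(\varepsilon/s)^{O(1)}$, on such a graph with $O(s+\log(1/\varepsilon))$ nodes. So the two problems have the same running-time exponent among algorithms that depend polylogarithmically on the accuracy. We also prove polynomial-time equivalence for the fastest mixing Markov chain problem, using dense graphs and a threshold that is part of the input.

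*Keywords:* Distributed consensus; Semidefinite programming; Computational complexity; Matrix completion; Negative weights

## 1. Introduction

Let $\mathcal G$ be a connected undirected graph with $n$ nodes and $m$ links. Each node stores a number, and the nodes seek the mean of these numbers by running the iteration $x(t+1)=Wx(t)$. We call $W$ *admissible* if it is real and symmetric, $W\mathbf 1=\mathbf 1$, and $W_{ij}=0$ whenever $i\ne j$ are not linked. One step multiplies the distance to the average by at most

$$r(W)=\|W-\mathbf 1\mathbf 1^{\mathrm T}/n\|,$$

where $\|\cdot\|$ is the spectral norm. Since $W$ is symmetric, this is also the asymptotic convergence factor. The symmetric *fastest distributed linear averaging* (FDLA) problem of Xiao and Boyd [21] is

$$\text{minimize } r(W)\quad\text{subject to } W \text{ admissible.}\tag{1}$$

We write $r^*(\mathcal G)$ for its optimal value. Nonsymmetric weights with unit row and column sums cannot achieve a smaller norm, because $(W+W^{\mathrm T})/2$ does at least as well as $W$. So (1) also covers the per-step FDLA problem.

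Xiao and Boyd expressed (1) as a semidefinite program (SDP), and used its sparsity to accelerate interior-point and subgradient methods. Later work includes reductions based on graph symmetry [3], closed-form solutions for special topologies (e.g., [12]), and distributed algorithms (e.g., [18]). One might hope for much more. The only input to (1) is a graph, and the variable $I-W$ is a signed Laplacian. Other problems on graphs, such as Laplacian equations [19] and maximum flow [5], have almost-linear-time, high-accuracy algorithms. No such algorithms are known for general linear equations or linear programs.

This paper shows that problem (1) has no such advantage over general SDP, even on graphs of bounded degree.

### 1.1. Semidefinite feasibility problem

A *linear matrix inequality* (LMI) is a constraint

$$F(x)=F_0+x_1F_1+\cdots+x_pF_p\succeq0,\tag{2}$$

where the $F_i$ are rational symmetric matrices of order $k$. The *semidefinite feasibility problem* asks whether (2) has a solution $x\in\mathbf R^p$. For background on its exact complexity, see [15,17,20].

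To discuss approximate solutions we need a normalization. We call (2) *boxed* if its entries are dyadic rationals in $[-1,1]$ and $x$ is restricted to $[-1,1]^p$. It is given as a list of nonzero entries. Its *size* $s$ is $k+p$ plus the number of binary digits in these entries, where an entry $\pm j/2^b$ has $b+1$ digits. An SDP with a known bound on its variables reduces to boxed LMIs by scaling, rounding, and bisection on the objective. Linear programs and linear equations are special cases.

The closest earlier results concern linear problems. Itai [11] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [6] gave a nearly linear-time version of that reduction. Kyng and Zhang [13] showed that slight generalizations of Laplacian equations are as hard as general linear equations. Průša and Werner [16] proved similar results for linear programming relaxations of combinatorial problems. We are not aware of an earlier result of this kind for SDP in which the instance is just an unweighted graph.

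Our proof uses several known ideas. The link between tight eigenvalue bounds and equitable partitions is developed by Haemers [9]. The splitting of a doubled graph into unsigned and signed parts is used by Bilu and Linial [2]. We also use a quantitative form of Finsler's lemma [8], and we use SDP duality to enforce exact squaring, in the manner of Tarasov and Vyalyi [20]. The main new ingredient is a graph whose topology forces prescribed values, of either sign, on its optimal weights.

### 1.2. Outline

Section 2 states the main results. Section 3 gives optimality conditions for networks that are built over a block design. Section 4 uses these conditions to encode a sparse matrix completion problem in a network. Section 5 reduces a general LMI to such a completion problem, and Section 6 combines the reductions. Section 7 treats sets of optimal weights and nonnegative weights.

Throughout, $\mathrm{poly}(\cdot)$ denotes a quantity bounded by a fixed polynomial in its arguments, and "nearly linear" means linear up to polylogarithmic factors.

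## 2. Equivalence with semidefinite programming

There are an integer $D$, a rational number $\rho\in(0,1)$ and a constant $c$ for which the following three statements hold.

**Theorem 1.** *The following problems are equivalent under polynomial-time many-one reductions:*

1. *the semidefinite feasibility problem;*
2. *given a connected graph $\mathcal G$ of maximum degree at most $D$, decide whether $r^*(\mathcal G)\le\rho$.*

**Theorem 2.** *Given a boxed LMI of size $s$ and $\varepsilon\in(0,1/2]$, one can construct in nearly linear time a connected graph $\mathcal G$ with $O(s+\log(1/\varepsilon))$ nodes and maximum degree at most $D$, such that:*

1. *$r^*(\mathcal G)\ge\rho$, with equality if the LMI has a solution in the box.*
2. *Every admissible $W$ with $r(W)\le\rho+(\varepsilon/s)^c$ yields a point $x\in[-1,1]^p$ with $F(x)\succeq-\varepsilon I$. Each $x_i$ is an explicit linear combination of 64 entries of $W$, truncated to $[-1,1]$.*

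**Corollary 3.** *For every $\alpha\ge1$, the following are equivalent.*

1. *For connected graphs of maximum degree at most $D$, one can compute an admissible $W$ and a number $\hat r$ with $r(W)\le\hat r\le r^*+\xi$ in time $m^\alpha\log^{O(1)}(m/\xi)$.*
2. *The same holds for all connected graphs.*
3. *For boxed LMIs, one can find $x$ in the box with $F(x)\succeq-\varepsilon I$, or correctly report that (2) has no solution in the box, in time $s^\alpha\log^{O(1)}(s/\varepsilon)$.*

Some comments will help in reading these results.

- The second problem in Theorem 1 has no numerical input. A polynomial-time algorithm for it would nevertheless decide every LMI exactly, including the comparison of numbers given by arithmetic circuits [20].
- The size $s$ counts only nonzero entries. So a nearly linear-time, high-accuracy method for (1) would give one for all sparse semidefinite and linear programs with bounded variables.
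- The results are equivalences, and do not by themselves give lower bounds on running time. They do not rule out fast methods of modest accuracy. The constants, including $D$, are very large.
- We make no claim about minimizing the spectral radius over nonsymmetric weights.

## 3. Optimality conditions

By a *design* we mean a symmetric 0–1 matrix $N$ of order $v$, with unit diagonal, such that

$$N\mathbf 1=\kappa\mathbf 1,\qquad N^2=q^2I+\lambda\mathbf 1\mathbf 1^{\mathrm T},\qquad 0<q<\kappa .$$

Its eigenvalues on $\mathbf 1^\perp$ are $\pm q$. A network *follows* $N$ if its nodes are divided into classes $V_1,\dots,V_v$ of a common size $h$, with links between $V_i$ and $V_j$ only when $N_{ij}=1$.

**Lemma 4.** *Suppose a network follows $N$, and let $W$ be admissible. Put $\rho=q/\kappa$ and $U=\kappa W$. Then $r(W)\ge\rho$. Moreover, for every node $u\in V_i$ and every $j$,*

$$\Big|\sum_{u'\in V_j}U_{uu'}-N_{ij}\Big|\le\kappa\sqrt{n\,(r(W)^2-\rho^2)}.\tag{3}$$

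Admissibility imposes one sum condition at each node. The lemma says that attaining $\rho$ imposes a separate sum condition for each class. It holds however sparse the network is.

**Proof.** Let the columns of $S\in\mathbf R^{n\times v}$ be the normalized indicator vectors of the classes. The matrix $S^{\mathrm T}US$ has row sums $\kappa$ and vanishes wherever $N$ does. Hence

$$\operatorname{tr}(NS^{\mathrm T}US)=v\kappa=\|N\|_F^2=\kappa^2+(v-1)q^2 .$$

The range of $S$ has an orthonormal basis made of $\mathbf 1/\sqrt n$ and $v-1$ vectors orthogonal to $\mathbf 1$. So $\|US\|_F^2\le\kappa^2+(v-1)\kappa^2r(W)^2$. It follows that

$$\|US-SN\|_F^2=\|US\|_F^2-v\kappa\le(v-1)\kappa^2\,(r(W)^2-\rho^2).$$

This proves $r(W)\ge\rho$. The left side of (3) is $\sqrt h$ times the magnitude of an entry of $US-SN$, and $hv=n$. □

We use the symplectic design over $\mathbf F_q$, where $q$ is prime. Its indices are the $v=q^3+q^2+q+1$ points of projective 3-space, and

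$$N_{xy}=1\iff x_1y_2-x_2y_1+x_3y_4-x_4y_3=0 .$$

Row $x$ is the indicator of a plane through $x$, and distinct rows give distinct planes. A plane has $\kappa=q^2+q+1$ points, and two planes share $q+1$ points. So $N$ is a design, with

$$\rho=\frac q{q^2+q+1}.\tag{4}$$

The $q+1$ points with $x_2=x_4=0$ index an all-ones submatrix of $N$. We call these points *colors*.

## 4. Networks that encode matrix completion

A *partial matrix of order $\ell$ and width $\Delta\ge1$* is described by a graph $H$ on $\{1,\dots,\ell\}$, of maximum degree at most $\Delta$, whose edges are marked *fixed* or *free*. It prescribes

- an integer $M_{aa}\in[0,\Delta]$ at each diagonal position;
- an integer $M_{ab}=M_{ba}\in[-\Delta,\Delta]$ on each fixed edge;
- $M_{ab}=0$ for distinct nonadjacent $a,b$.

A *$\tau$-completion* is a symmetric matrix $M\succeq-\tau I$ that is within $\tau$ of every prescribed entry. A 0-completion is a positive semidefinite completion in the usual sense (see, e.g., [14]).

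**Theorem 5.** *Fix $\Delta$ and a prime $q\in[100\Delta^2,200\Delta^2]$, and define $\rho$ by (4). Given a partial matrix of order $\ell$ and width $\Delta$, one can construct a connected network and an affine map $W\mapsto M(W)$ such that:*

1. *$r^*\ge\rho$.*
2. *Every 0-completion equals $M(W)$ for some admissible $W$ with $r(W)=\rho$.*
3. *If $W$ is admissible and $r(W)\le\rho+\xi$, where $0\le\xi\le1$, then $M(W)$ is a $\tau$-completion with $\tau\le\mathrm{poly}(\Delta)\sqrt{\ell\xi}$.*

*The network has at most $\mathrm{poly}(\Delta)\,\ell$ nodes and maximum degree $\mathrm{poly}(\Delta)$. For fixed $\Delta$, the construction takes nearly linear time.*

The partial matrix will act on differences of twin nodes. Negative weights keep the eigenvalues on sums of twins well inside the allowed interval, and expanders supply the rest of the row sums.

### 4.1. Construction

We describe the links together with *intended weights*, in the scaling $U=\kappa W$. The instance itself consists only of the links.

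**Sites.** For each index $a$, create four *sites* arranged in a 4-cycle. For each edge $\{a,b\}$ of $H$, join all four sites of $a$ to all four sites of $b$. These 16 site edges are fixed or free according to the mark on $\{a,b\}$. The cycle edges are fixed.

Each fixed site edge $e$ has an integer *value* $c_e$. Between the sites of $a$ and those of $b$, we set $c_e=-M_{ab}$. The four edges of the cycle of $a$ have the values

$$w_a,\ w_a,\ w_a,\ -w_a,\qquad\text{where } w_a=(q-1)/2-2M_{aa}.$$

The last of these four edges is called *crossed*. Note that $2\le w_a<q/2$.

The site graph has degree at most $4\Delta+2$, and $(4\Delta+2)^2+1\le q$. So we can greedily assign colors to the sites so that sites at distance one or two have different colors. A site $\sigma$ of color $i$ consists of two *twin* nodes $\sigma^+,\sigma^-\in V_i$. Each has intended self-weight 1.

**Gadget links.** Let $e=\{\sigma,\pi\}$ be a fixed site edge, where $\sigma$ has color $i$ and $\pi$ has color $j$. Add the links $\sigma^+\pi^+$ and $\sigma^-\pi^-$, each with intended weight $c_e$. If $e$ is crossed, use $\sigma^+\pi^-$ and $\sigma^-\pi^+$ instead.

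At the $\sigma$ end of $e$, attach $2-2c_e$ positive pads if $c_e\le1$, and $2c_e-2$ negative pads otherwise.

- A *positive pad* is a new node of $V_j$. It is linked to $\sigma^+$ and $\sigma^-$, with intended weights $1/2$.
- A *negative pad* is a new node of $V_j$. It is linked to $\sigma^+$ and $\sigma^-$, with intended weights $-1/2$. It is also linked to two new nodes of $V_i$, its *leaves*, with intended weights 1.

Do the same at the $\pi$ end, with $i$ and $j$ exchanged. Among the site nodes, pads and leaves used for $e$, those in $V_i$ are declared *closed toward $j$*, and those in $V_j$ are declared *closed toward $i$*. Every site node is also closed toward its own class.

Because of the coloring, different edges at a site use different classes. So if a node is closed toward $j$, its intended weights into $V_j$ add up to 1.

For a free site edge $\{\sigma,\pi\}$ lying over $\{a,b\}$, add all four links between $\sigma^\pm$ and $\pi^\pm$. Given a value for the free entry $M_{ab}$, their intended weights are $-M_{ab}/2$ between equal signs and $M_{ab}/2$ between opposite signs. They add zero to every class sum. By the coloring, neither site is closed toward the class of the other.

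Each site has at most $2(q+1)+4\Delta(2\Delta+2)\le4q$ pads. So the number of nodes created so far is $n_0=O(q\ell)$.

**Background links.** We need, for every large order $o$, a symmetric nonnegative matrix $E_o$ with

$$E_o\mathbf 1=\mathbf 1,\qquad\|E_o-\mathbf 1\mathbf 1^{\mathrm T}/o\|\le1/(2\kappa),\tag{5}$$

and with at most $D_0=\mathrm{poly}(q)$ nonzero entries per row.

The Margulis–Gabber–Galil graphs are explicit 8-regular graphs, one for each square order, whose spectral gap is bounded below by an absolute constant [10, Section 8]. Cover $\{1,\dots,o\}$ by two sets of square size at least $2o/3$. Take the lazy walk matrix of such a graph on each set, extend it by the identity, and average the two matrices. The sets share at least $o/3$ elements, so the average still has a constant gap. A power of it, with exponent $O(\log\kappa)$, satisfies (5).

Now add new nodes until all $v$ classes have size

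$$h=(36\kappa^2+D_0+2)\,n_0 .$$

When $N_{ij}=1$, let $O_{ij}$ be the set of nodes of $V_i$ that are not closed toward $j$. For $i\ne j$, the intended weights between $V_i\setminus O_{ij}$ and $V_j\setminus O_{ji}$ form a matrix with unit row and column sums. That matrix must be square, so $|O_{ij}|=|O_{ji}|\ge h-n_0$.

For each $i\le j$ with $N_{ij}=1$, place $E_o$, with $o=|O_{ij}|$, on $O_{ij}\times O_{ji}$. Extend by symmetry, and call the resulting $n\times n$ matrix $B$.

We order rows and columns so that $B$ has no nonzero entry between two site nodes. For $i=j$, we use the same order on both sides, and $O_{ii}$ contains no site node. For $i\ne j$, the rows of site nodes meet at most $D_0n_0$ columns, which leaves at least $n_0$ columns for the site nodes of $O_{ji}$.

Let $P$ be the orthogonal projection that averages each pair of twins and leaves the other coordinates unchanged. The background weights are the entries of $PBP$, and the background links are its nonzero off-diagonal positions. Twins lie in the same class and are closed toward the same classes. So the $(i,j)$ block of $PBP$ is still supported on $O_{ij}\times O_{ji}$, has unit row and column sums there, and joins no two site nodes.

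This completes the network. It has the stated size and degree, and it follows $N$. Part 1 of Theorem 5 is therefore a consequence of Lemma 4.

**The map.** Define

$$d_\sigma=\frac{e_{\sigma^+}-e_{\sigma^-}}{\sqrt2},\qquad f_a=\frac12\sum_{\sigma\text{ a site of }a}d_\sigma,\qquad M(W)_{ab}=\frac14\,f_a^{\mathrm T}(qI-\kappa W)f_b .\tag{6}$$

The vectors $f_a$ are orthonormal and orthogonal to $\mathbf 1$. Each has eight nonzero entries.

### 4.2. From a completion to optimal weights

Let $M$ be a 0-completion. Let $U_0$ contain the intended weights of the gadget links and the self-weights of the site nodes. Put

$$U=U_0+PBP,\qquad W=U/\kappa .$$

Every node of $V_i$ has total weight $N_{ij}$ into $V_j$, so $W$ is admissible.

We split $\mathbf R^n$ into three orthogonal subspaces: the space $\mathcal C$ of vectors that are constant on each class, the span $\mathcal D$ of the vectors $d_\sigma$, and the remainder $\mathcal R$.

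*The space $\mathcal C$.* It is invariant, and $U$ acts on it as $N$. The eigenvalues are $\kappa$, for the vector $\mathbf 1$, and $\pm q$.

*The space $\mathcal D$.* It is the kernel of $P$. The matrix $U_0$ commutes with the simultaneous exchange of all twins, so $\mathcal D$ is invariant. In the basis $\{d_\sigma\}$, the nonzero entries of $U$ are

- 1 on the diagonal;
- $+w_a$ on all four edges of the cycle of $a$, since crossing reverses a sign;
- $-M_{ab}$ between every site of $a$ and every site of $b\ne a$.

Since $1+2w_a=q-4M_{aa}$, the span of the $f_a$ is invariant, and $U$ acts on it as $qI-4M$. In particular, $M(W)=M$.

The entries of $M$ are at most $\Delta$ in magnitude, because $M\succeq0$. Hence $0\preceq M\preceq\Delta(\Delta+1)I\preceq(q/2)I$, which gives $\|qI-4M\|\le q$. The other eigenvalues on $\mathcal D$ are $1$ and $1-2w_a$, and these also lie in $[-q,q]$.

*The space $\mathcal R$.* It is invariant because $U$ is symmetric. The normalized indicators of $O_{ij}$ and $V_i$ differ in norm by at most $\sqrt{2n_0/h}$. So each nonzero block of $B$ differs in norm from $\mathbf 1\mathbf 1^{\mathrm T}/h$ by at most

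$$1/(2\kappa)+2\sqrt{2n_0/h}\le1/\kappa .$$

There are $\kappa$ such blocks in each block row and block column, so $\|B-N\otimes\mathbf 1\mathbf 1^{\mathrm T}/h\|\le1$. A vector $z\in\mathcal R$ satisfies $Pz=z$ and has zero sum on every class. Therefore $|z^{\mathrm T}PBPz|\le\|z\|^2$.

Next we bound $U_0$ on the range of $P$, using the basis vector $(e_{\sigma^+}+e_{\sigma^-})/\sqrt2$ for each site. It is a sum of the following terms.

- The cycles. Each has exactly one negative edge, so the square of its matrix is $2w_a^2I$. The norm is at most $q/\sqrt2$.
- The other fixed site edges. They have norm at most $4\Delta^2$. The free site edges contribute zero.
- The links from sites to pads. They form disjoint stars, each with at most $4q$ entries $\pm1/\sqrt2$. The norm is at most $\sqrt{2q}$.
- The links from pads to leaves, with norm at most $\sqrt2$, and the self-weights, with norm 1.

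Since $q\ge100\Delta^2$, the norm of $U$ on $\mathcal R$ is at most

$$q/\sqrt2+4\Delta^2+\sqrt{2q}+4\le(0.71+0.04+0.15+0.04)\,q<q .$$

Thus $r(W)=\rho$, which proves part 2.

The same calculation shows that the network is connected, whether or not a completion exists. Form $U$ with all free entries set to zero. A vector $z$ that is constant on connected components satisfies $Uz=\kappa z$. It also satisfies $Pz=z$, because twins share a pad. The bounds on $\mathcal C$ and $\mathcal R$ did not use the free entries, and they show that $z$ is a multiple of $\mathbf 1$.

### 4.3. From optimal weights to a completion

Now let $W$ be any admissible matrix with $r(W)\le\rho+\xi$. Put $U=\kappa W$ and $\beta=\kappa\sqrt{3n\xi}$. Suppose a node is closed toward $j$. By Lemma 4, its total weight into $V_j$ is within $\beta$ of 1. No background link or free link contributes to this total.

In particular, each site node has self-weight within $\beta$ of 1. Twins are not linked, so $|d_\sigma^{\mathrm T}Ud_\sigma-1|\le\beta$.

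Consider a fixed site edge $e=\{\sigma,\pi\}$, and work inward from the leaves at the $\sigma$ end. Each leaf link has weight within $\beta$ of 1. So the two links from a pad to $\sigma^\pm$ have total weight within $3\beta$ of the intended total. There are at most $q+1$ pads at this end of $e$. Adding the conditions at $\sigma^+$ and $\sigma^-$, we find that the two links between $\sigma$ and $\pi$ have total weight within $(3q+5)\beta$ of $2c_e$.

The number $d_\sigma^{\mathrm T}Ud_\pi$ is half of this total, with the sign reversed if $e$ is crossed. So it is within $O(q\beta)$ of its intended value. For distinct nonadjacent sites there are no links, and $d_\sigma^{\mathrm T}Ud_\pi=0$.

By (6), every prescribed entry of $M(W)$ is therefore correct to within $O(q\beta)$. Finally, $U$ has norm at most $q+\kappa\xi$ on $\mathbf 1^\perp$, so $M(W)\succeq-(\kappa\xi/4)I$. This proves part 3 and completes the proof of Theorem 5. □

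## 5. Reduction of an LMI to matrix completion

### 5.1. Local LMIs

Let $Z(y)=Z_0+\sum_iy_iZ_i$, where the $Z_i$ are symmetric integer matrices. We call $Z$ *$\Delta$-local* if

$$\sum_{i\ge0}\sum_b|(Z_i)_{ab}|\le\Delta\ \text{ for every row }a,\qquad\sum_{a,b}|(Z_i)_{ab}|\le\Delta\ \text{ for every }i\ge1 .$$

Its *size* is its order plus its number of variables. A *$\tau$-solution* is a vector $y$ with $Z(y)\succeq-\tau I$ and $|y_i|\le1+\tau$ for all $i$. A linear equation can be included in $Z$ as two opposite $1\times1$ blocks.

**Lemma 6.** *From a $\Delta$-local LMI of size $s$, one can construct a partial matrix of order $O(\Delta s)$ and width $O(\Delta^3)$, with a designated free entry for each variable, such that:*

1. *Every 0-solution is the list of designated entries of some 0-completion.*
2. *For $0\le\tau\le1$, the designated entries of any $\tau$-completion form a $\mathrm{poly}(\Delta,s)\sqrt\tau$-solution.*

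*For fixed $\Delta$, the construction takes nearly linear time.*

**Proof.** Let $Z'(y)$ be the diagonal matrix with entries $\Delta-Z(y)_{aa}$. These entries are nonnegative on the box $|y_i|\le1$. Define

$$X(y)=\begin{bmatrix}Z+Z'&Z-Z'\\Z-Z'&Z+Z'\end{bmatrix}\oplus\bigoplus_i\begin{bmatrix}1&y_i\\y_i&1\end{bmatrix}.$$

The first block is orthogonally similar to $2Z\oplus2Z'$. So $X(y)\succeq0$ if and only if $y$ is a 0-solution. The diagonal of $X(y)$ does not depend on $y$.

Let $\alpha_i,\beta_i$ be the indices of the $i$th $2\times2$ block. For each position $a<b$ in the first block whose entry $X(y)_{ab}=c_0+\sum_ic_iy_i$ is not constant, form the vectors

$$\phi=e_a-\sum_ic_ie_{\alpha_i},\qquad\psi=e_b+\sum_{i:\,c_i\ne0}e_{\beta_i}.$$

They satisfy $\phi^{\mathrm T}X(y)\psi=c_0$ for every $y$.

Let the columns of $R$ be the standard basis vectors, followed by all the vectors $\phi$ and $\psi$. The partial matrix prescribes those entries of $R^{\mathrm T}X(y)R$ that do not depend on $y$, and leaves the others free. The designated entry for $y_i$ is $(\alpha_i,\beta_i)$.

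On the support of each column of $R$, the matrix $X(y)$ is constant and diagonal. So all diagonal entries are prescribed and nonnegative. The absolute row and column sums of $R$ are $O(\Delta)$, and so are the absolute coefficient sums in the rows of $X$. This gives the bound on the width. Part 1 holds because $R^{\mathrm T}X(y)R\succeq0$ for every 0-solution $y$.

For part 2, let $M$ be a $\tau$-completion, and write $M+\tau I$ as the Gram matrix of vectors $g_a,g_\phi,g_\psi$. Set $y_i=M_{\alpha_i\beta_i}$. Then $|y_i|\le1+2\tau$.

The quantity $\|g_\phi-\sum_a\phi_ag_a\|^2$ involves only prescribed positions, and it vanishes when they have their exact values. So it is at most $2\tau(1+\|\phi\|_1)^2$. The same holds for $\psi$. Substitute these two relations into $|\langle g_\phi,g_\psi\rangle-c_0|\le\tau$, and use the prescribed zeros between different blocks. This gives

$$\Big|M_{ab}-\sum_ic_iy_i-c_0\Big|\le\mathrm{poly}(\Delta)\sqrt\tau .$$

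So every entry of $X(y)$ is within $\mathrm{poly}(\Delta)\sqrt\tau$ of the corresponding entry of $M$. Hence $X(y)\succeq-\mathrm{poly}(\Delta,s)\sqrt\tau\,I$, and the same bound follows for $Z(y)$. □

### 5.2. General LMIs

A general LMI can have dense rows. We spread each row along a path, and scale the data down until the Laplacian of the path dominates them.

**Lemma 7.** *From a boxed LMI $F$ of size $s$, one can construct in nearly linear time an $O(1)$-local LMI $Z$ of size $O(s)$, with two distinguished variables $\theta$ and $\eta$, such that the following hold for every $\theta_0\in(0,1]$.*

1. *If $F$ has a solution in the box, then $Z$ has a 0-solution with $\theta=\theta_0$ and $\eta=\theta_0^2$.*
2. *Every $\tau$-solution of $Z$ with $|\theta-\theta_0|\le\tau$ and $|\eta-\theta_0^2|\le\tau$ yields a point $x$ in the box with*

$$F(x)\succeq-Cs^5(\theta_0+\tau/\theta_0)\,I,\tag{7}$$

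*where $C\ge1$ is an absolute constant. Each $x_i$ is obtained by scaling and truncating one variable of $Z$.*

**Proof.** First append the $1\times1$ blocks $1\pm x_i$ to $F$. Put $x_0=1$, and expand all coefficients in binary. This writes

$$F(x)=\sum_t\gamma_t\,x_{i_t}\,e_{a_t}e_{b_t}^{\mathrm T}$$

with $O(s)$ terms, where each $\gamma_t$ has the form $\pm2^{-j}$ with $j\ge0$.

For each row index $a$, take a path with one vertex for every occurrence of $a$ as an $a_t$ or a $b_t$. Use a single vertex if there is no occurrence. Term $t$ then owns two vertices $\alpha_t,\beta_t$, and these vertices are all distinct.

Let $K$ be the Laplacian of the union of the paths, and let the columns of $T$ be the indicator vectors of the paths. Let $\Lambda=O(s)$ be a power of two that is at least the total number of vertices. The kernel of $K$ is the range of $T$, and the nonzero eigenvalues of $K$ are at least $4/\Lambda^2$.

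The main block of $Z$ is

$$K+Y+\mathbf{diag}(\eta_\alpha),\qquad Y=\sum_ty_t\,(e_{\alpha_t}e_{\beta_t}^{\mathrm T}+e_{\beta_t}e_{\alpha_t}^{\mathrm T}).\tag{8}$$

We introduce further variables $z_0,\dots,z_p$ and impose

$$z_0=\theta/\Lambda^2,\qquad y_t=\gamma_tz_{i_t},\qquad\eta_\alpha=\eta .\tag{9}$$

We implement (9) by trees of equations $y'=\pm y$ and $2y'=y$, in which each variable occurs a bounded number of times. The terms with the same $i_t$ share one chain of halvings. Its length is at most the number of digits in the longest entry of $F_{i_t}$. So there are $O(s)$ equations, and $Z$ is $O(1)$-local.

Put $\delta=\theta_0/\Lambda^2$. For part 1, take a solution $x$ and set $z_i=\delta x_i$. All variables then lie in $[-1,1]$, and

$$\|Y\|\le\delta,\qquad T^{\mathrm T}YT=2\delta F(x)\succeq0 .$$

Write a vector as $u_0+u_1$, with $u_0\in\ker K$ and $u_1\perp\ker K$. We have $\delta\le\Lambda^{-2}$ and $\eta\ge\Lambda^2\delta^2$. So the quadratic form of (8) at this vector is at least

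$$(4\Lambda^{-2}-\delta)\|u_1\|^2-2\delta\|u_0\|\|u_1\|+\eta\|u_0\|^2\ge\big(\Lambda^{-1}\|u_1\|-\Lambda\delta\|u_0\|\big)^2\ge0 .$$

For part 2, set $x_i=z_i/\delta$ for $i\ge1$. Errors at most add along the trees, so the relations (9) hold to within $O(s\tau)$. Therefore

$$\|T^{\mathrm T}YT-2\delta F(x)\|=O(s^2\tau).$$

Multiplying (8) by $T^{\mathrm T}$ on the left and $T$ on the right gives

$$2\delta F(x)\succeq-O(s\theta_0^2+s^2\tau)\,I .$$

So $F(x)\succeq-\varepsilon'I$, with $\varepsilon'=O(s^4(\theta_0+\tau/\theta_0))$. The appended blocks give $|x_i|\le1+\varepsilon'$. Truncating $x$ to the box changes $F(x)$ by $O(s\varepsilon')$ in norm, which proves (7). □

### 5.3. Very small constants

The exact reduction needs a doubly exponentially small $\theta_0$.

**Lemma 8.** *For every $j\ge1$ there is an $O(1)$-local LMI of size $O(j)$ that has a 0-solution, and that has variables $t_0,\dots,t_j$ with $t_i=2^{-2^i}$ in every 0-solution.*

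**Proof.** For $0\le i<j$, require

$$A_i=\begin{bmatrix}1&t_i\\t_i&t_{i+1}\end{bmatrix}\succeq0,\qquad B_i=\begin{bmatrix}a_i&-b_i\\-b_i&c_i\end{bmatrix}\succeq0 .$$

Also require

$$2t_0=1,\qquad c_{j-1}=1,\qquad c_{i-1}=2b_i\ \ (1\le i<j),\qquad t_j-b_0+\sum_ia_i=0 .$$

The last equation is made local by introducing the partial sums of the $a_i$ as variables.

These equations imply $\sum_i\operatorname{tr}(A_iB_i)=0$. So $A_iB_i=0$ for every $i$, and in particular

$$b_i=t_ic_i,\qquad(t_{i+1}-t_i^2)\,c_i=0 .$$

All $t_i$ are positive, since $t_{i+1}\ge t_i^2$. Then all $c_i$ are positive, since $c_{i-1}=2t_ic_i$. Hence $t_{i+1}=t_i^2$.

Conversely, take these values of $t_i$, $b_i$ and $c_i$, and set $a_i=t_i^2c_i$. All the constraints hold, and all variables and partial sums lie in $[0,1]$. □

## 6. Proofs of the main results

Every local LMI in this section is $\Delta_0$-local for one absolute constant $\Delta_0$. Lemma 6 turns it into a partial matrix whose width is an absolute constant $\Delta$. We fix a prime $q$ for this $\Delta$ in Theorem 5. This determines $\rho$ and $D$.

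### 6.1. Approximate solutions

**Proof of Theorem 2.** Let $\theta_0=2^{-j}$ be the largest power of two with $2Cs^5\theta_0\le\varepsilon$. To the LMI of Lemma 7, add the equations $t_0=1$ and $2t_{i+1}=t_i$ for $0\le i<2j$. Identify $t_j$ with $\theta$, and $t_{2j}$ with $\eta$. In any $\tau$-solution, $|t_i-2^{-i}|\le\tau$ by induction.

The resulting local LMI has size $s'=O(s+\log(1/\varepsilon))$. Apply Lemma 6 and then Theorem 5 to obtain $\mathcal G$. We always have $r^*\ge\rho$. A solution of $F$ in the box gives in turn a 0-solution, a 0-completion, and weights with $r(W)=\rho$.

Conversely, weights with $r(W)\le\rho+\xi$, for small $\xi$, give a $\tau$-solution with $\tau\le\mathrm{poly}(s')\,\xi^{1/4}$. If $\xi=(\varepsilon/s)^c$ for a large enough constant $c$, then $\tau\le\theta_0^2$. So (7) gives $F(x)\succeq-\varepsilon I$. Before truncation, each $x_i$ is a multiple of one off-diagonal entry of $M(W)$. By (6), such an entry involves 64 entries of $W$. □

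**Proof of Corollary 3.** Clearly (2) implies (1).

To derive (3) from (1), run the algorithm on the graph of Theorem 2, with $\xi=(\varepsilon/s)^c$. If $\hat r>\rho+\xi$, then $r^*>\rho$, and the LMI has no solution in the box. Otherwise $W$ yields the required $x$.

To derive (2) from (3), write $W(w)=I-A\,\mathbf{diag}(w)A^{\mathrm T}$ as in [21], where $A$ is the incidence matrix and $w$ lists the link weights. Let $\Gamma$ have the columns $e_i-e_{i+1}$, $1\le i<n$. They span $\mathbf 1^\perp$, so $r(W(w))\le r$ if and only if

$$\tfrac18\,\Gamma^{\mathrm T}\big(rI\pm W(w)\big)\Gamma\succeq0 .\tag{10}$$

For $0\le r\le1$, this LMI has $O(m)$ nonzero coefficients, all in $[-1,1]$. Its solutions satisfy $\|W\|\le1$, so they lie in the box.

Since $\Gamma^{\mathrm T}\Gamma\succeq(4/n^2)I$, a point that satisfies (10) to within $\varepsilon$ has $r(W)\le r+2n^2\varepsilon$. Take $\varepsilon=\xi/(4n^2)$ and bisect on $r\in[0,1]$, starting from $W=I$. After $O(\log(1/\xi))$ steps we obtain $W$ and $\hat r$. □

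### 6.2. Exact feasibility

We use the following consequence of the bounds of Basu and Roy [1]. Suppose a subset of a real coordinate space is defined by equations and weak inequalities of degree at most two, with integer coefficients and total encoding length $L$. Then the ball of radius $2^{2^{\mathrm{poly}(L)}}$ about the origin meets the set if the set is nonempty, and contains it if it is bounded.

**Proof of Theorem 1.** The second problem reduces to the first by (10). For the converse, we start from an arbitrary LMI (2).

First we make it boxed. Apply the radius bound to the equation $F(x)=BB^{\mathrm T}$, where $B$ is an unknown square matrix. If (2) is feasible, it has a solution of norm at most $2^{2^j}$, with $j$ polynomial in the input length. Consider the constraints

$$t_0=\tfrac12,\qquad\begin{bmatrix}1&t_i\\t_i&t_{i+1}\end{bmatrix}\succeq0\ \ (0\le i<j),\qquad t_jF_0+\sum_ix_iF_i\succeq0 .$$

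They force $t_j>0$ and allow $t_j=2^{-2^j}$. So they have a solution in the box if and only if (2) is feasible. Clearing denominators and dividing by a power of two gives a boxed LMI of polynomial size $s$. We again call it $F$.

Next we bound its infeasibility. If $F$ has no solution in the box, then by compactness the set

$$\{(x,u,B):\ x\in[-1,1]^p,\ u\ge0,\ uF(x)+I=BB^{\mathrm T}\}$$

is bounded. It therefore lies in a ball of radius $R=2^{2^{\mathrm{poly}(s)}}$. So no point of the box satisfies $F(x)\succeq-\varepsilon I$ with $0<\varepsilon<1/R$.

Choose $j'=\mathrm{poly}(s)$ so that $\theta_0=2^{-2^{j'-1}}$ satisfies $Cs^5\theta_0<1/R$. Combine the LMI of Lemma 7 with that of Lemma 8 for $j'$. Identify the variables $t_{j'-1}$ and $t_{j'}$ of the latter with $\theta$ and $\eta$.

By Lemma 7 with $\tau=0$, the combined LMI has a 0-solution if and only if $F$ has a solution in the box. By Lemma 6 and Theorem 5, with $\tau=\xi=0$, this holds if and only if the associated network has $r^*\le\rho$. □

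## 7. Extensions

### 7.1. Sets of optimal weights

The reductions in Lemma 6 and Theorem 5 preserve the entire solution set.

**Theorem 9.** *Let $F$ be a rational LMI for which $\mathcal K=\{x\in[-1,1]^p:F(x)\succeq0\}$ is nonempty. Then there is a connected network whose set of optimal symmetric weight matrices is mapped onto $\mathcal K$ by a linear map. The degree and the optimal factor of this network depend on $F$.*

**Proof.** After clearing denominators, $F$ is $\Delta$-local for some $\Delta$. Apply Lemma 6 and Theorem 5. Since $\mathcal K$ is nonempty, $r^*=\rho$. The designated entries of $M(W)$ are off-diagonal, so they are linear in $W$. As $W$ ranges over the optimal matrices, they range over exactly $\mathcal K$. □

For example, let $F(x)$ be the generic symmetric $3\times3$ matrix. Fawzi [7] proved that the cone of $3\times3$ positive semidefinite matrices has no representation by finitely many second-order cone constraints, even with auxiliary variables. This cone is generated by the compact trace-one slice of $\mathcal K$. So there is a network whose optimal weights are not the projected solution set of any second-order cone program.

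### 7.2. Nonnegative weights

Adding the constraints $W_{ij}\ge0$ to (1) gives the fastest mixing Markov chain problem [4]. Let $\mu^*(\mathcal G)$ be its optimal value. The network of Section 4 needs negative weights, but a dense construction avoids them.

**Theorem 10.** *Deciding whether $\mu^*(\mathcal G)\le r$, given a connected graph $\mathcal G$ and a rational number $r$, is polynomial-time equivalent to semidefinite feasibility.*

**Proof.** The condition $\mu^*\le r$ is the feasibility of an LMI. For the converse, the proof of Theorem 1 shows that it is enough to encode the existence of a 0-completion of a partial matrix, of order $\ell$ and constant width $\Delta$.

We first reduce all prescribed entries to $\pm1$. Let $Q$ be the least power of two with $Q\ge\max\{\ell^2,2\Delta^2\}$, and consider the partial matrix $A=QI-2M$. Its prescribed entries are even integers in $[-Q,Q]$. It has a completion of norm at most $Q$ if and only if $M$ has a 0-completion. This remains true if nonsymmetric completions of $A$ are allowed, since we can take the symmetric part.

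Replace each entry of $A$ by a $Q^2\times Q^2$ block. A free entry becomes a free block. For a prescribed entry $\gamma$, choose a function $\varphi:\mathbf F_Q\to\{\pm1\}$ with sum $\gamma$. Put $\varphi(aa'+b+b')$ in row $(a,b)$ and column $(a',b')$ of the block. Expanding $\varphi$ in additive characters $\chi$ writes this block as

$$\sum_\chi\hat\varphi(\chi)\,[\chi(aa')]_{a,a'}\otimes[\chi(b)\chi(b')]_{b,b'},\qquad|\hat\varphi(\chi)|\le1 .$$

The trivial character contributes $(\gamma/Q)\mathbf 1\mathbf 1^{\mathrm T}$. The other terms act on mutually orthogonal subspaces of $\mathbf 1^\perp$. Each has norm at most $Q^{3/2}$, because $[\chi(aa')]$ is a Hadamard matrix.

Put $t=Q^2$. Given a completion of $A$ of norm at most $Q$, fill each free block with the constant $A_{ab}/Q$. The resulting matrix $\Sigma$ has entries in $[-1,1]$ and norm at most $\max\{Q\|A\|,\ell Q^{3/2}\}\le t$. Conversely, let $\Sigma$ be any completion of the block matrix with $\|\Sigma\|\le t$. Compressing it to blockwise constant vectors and dividing by $Q$ gives a completion of $A$ of norm at most $Q$.

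Now we build the network. Take one class for each row of $\Sigma$, one for each column, and a separate partner class for each of these. All $v$ classes have size $h=2t^2$. Let $N=\mathbf 1\mathbf 1^{\mathrm T}-\Pi$, where the permutation matrix $\Pi$ exchanges partners. This is a design with $q=1$ and $\kappa=v-1$.

Choose two nodes $u_a^\pm$ in the class of row $a$, and split the class of column $b$ into halves $V_b^\pm$. Start with all links that $N$ allows. For each prescribed sign $\Sigma_{ab}=\varsigma$, delete the links from $u_a^+$ to $V_b^{-\varsigma}$ and from $u_a^-$ to $V_b^{\varsigma}$. The graph remains connected. Define the orthonormal vectors

$$d_a=\frac{e_{u_a^+}-e_{u_a^-}}{\sqrt2},\qquad f_b=\frac{\mathbf 1_{V_b^+}-\mathbf 1_{V_b^-}}{\sqrt h}.$$

They have zero sum on every class.

Suppose $W$ is admissible with $r(W)\le1/\kappa$, and put $U=\kappa W$. Lemma 4 gives $d_a^{\mathrm T}Uf_b=2\varsigma/\sqrt{2h}=\varsigma/t$ at every prescribed position. So $(t\,d_a^{\mathrm T}Uf_b)_{a,b}$ is a completion of norm at most $t$.

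Conversely, let $\Sigma$ be a completion with entries in $[-1,1]$ and norm at most $t$. Set

$$U=N\otimes\mathbf 1\mathbf 1^{\mathrm T}/h+\frac1t\sum_{a,b}\Sigma_{ab}\,(d_af_b^{\mathrm T}+f_bd_a^{\mathrm T}).$$

The entries changed by the second term become $(1\pm\Sigma_{ab})/h$. They are nonnegative, and they vanish on the deleted links. The two terms act on orthogonal subspaces, so $U$ has norm at most 1 on $\mathbf 1^\perp$. Thus $W=U/\kappa$ is admissible and nonnegative, with $r(W)\le1/\kappa$.

Hence $\mu^*\le1/(v-1)$ if and only if the partial matrix has a 0-completion. □
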